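# Corrected Alternating Minimization for Regression with Vector-valued Outputs: Oracle Efficiency from d + O(m) Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

We study linear regression with $m$ responses, $d$ coefficients and Gaussian noise of unknown covariance. Jain and Tewari showed that, for sub-Gaussian designs, alternating minimization (AltMin) attains the error rate of generalized least squares (GLS) with known covariance up to a logarithmic factor, using order $m+d$ fresh samples per iteration. We analyze AltMin with a degrees-of-freedom correction. For every fixed design and a single sample of size $n\ge d+Cm$, its output matches GLS in all directions: on an event of high probability, its mean squared error matrix is at most $1+O(m/(n-d))$ times the GLS covariance. In the worst case over designs, both the number of samples beyond $d$ and the excess error are optimal up to universal constants. The guarantee fails for uncorrected AltMin and for the joint maximum likelihood estimator (MLE). Our theorem also covers $m>n$, where the benchmark is GLS for a ridge-regularized covariance.

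## 1 Introduction

When several responses are measured on the same unit, their errors are usually correlated. If the noise covariance $\Sigma_*$ is known, GLS exploits this correlation and can be far more accurate than ordinary least squares (OLS). If it is unknown, the standard practice is to alternate between estimating the coefficients and estimating the covariance.

Jain and Tewari [1, Theorem 2] gave a finite sample guarantee for this practice in the pooled model. They assume an i.i.d. sub-Gaussian design and use $2T$ independent batches of size $n\gtrsim m+d$. After $T$ iterations, their prediction error is at most

$$
\frac{Cd\log n}{n\,\lambda^*_{\min}}+\frac{\lambda^*_{\max}}{\lambda^*_{\min}}\,2^{-T},\tag{1}
$$

where $\lambda^*_{\min},\lambda^*_{\max}$ are the extreme eigenvalues of a normalized information matrix (see Section 2.2).

This leaves two questions. First, how close can one get to GLS itself? A bound such as (1) does not say whether ignorance of $\Sigma_*$ has a vanishing cost, nor whether each coefficient is estimated as well as GLS estimates it. Second, what is possible when $d$ is nearly $n$, or when $m$ exceeds $n$?

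Our main contribution is to show that the worst-case relative cost of not knowing $\Sigma_*$ is of order $m/(n-d)$, and that a simple iteration achieves it on every design. In particular, GLS is matched to first order whenever $m=o(n-d)$, even if $d/n\to1$. For larger $m$, the same theorem applies with an effective dimension in place of $m$. These summaries suppress additive terms in the confidence level and the iteration count, which appear in the formal statements.

The proof compares the covariance iterates with the *sample covariance of the unobserved noise*, rather than with $\Sigma_*$. The distance to this random target behaves like the error of a problem with $m$ parameters instead of $m^2$. It is small enough that reusing the data can be handled by a deterministic perturbation argument.

**Illustrative Example.** Let $m=2$, $n=2d$ and $\Sigma_*=\mathrm{diag}(1,2)$. Suppose each coefficient is measured once through the first response and once, in another sample, through the second. GLS combines the two measurements with weights $(2/3,1/3)$.

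Fitting removes part of the noise, so the GLS residuals have sample covariance close to $\mathrm{diag}(2/3,5/3)$. Hence AltMin, even when started at GLS, moves to the weights $(5/7,2/7)$. Its fixed points are at squared distance at least $cd$ from GLS (Lemma 6). The corrected iteration comes within squared distance $O(1)$.

**Related Works.** The closest successors of [1] are due to Chen and Banerjee. In [2] they treat structured coefficients and remove the factor $\log n$, with resampling and a sample size that depends on the conditioning of $\Sigma_*$. In [3] they remove resampling and obtain the optimal order of error from a good initialization. Both papers concern random designs and bound a norm of the error. We do not consider structured coefficients.

Kurata and Kariya [4] give finite sample matrix bounds relative to GLS and apply them to the unrestricted Zellner estimator. That estimator projects out the regressors of all responses, which can cost $md$ degrees of freedom in the pooled model. Rothenberg [5] gives higher-order expansions in fixed dimension. Large $m$ has been treated under sparsity of $\Sigma_*^{-1}$ [6]. Zhou and Zhang [7] compare a cross-fitted estimator with its known-covariance counterpart when the number of active coefficients is $o(n^{1/3})$.

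The components of our algorithm are classical, and the contribution is the guarantee. The covariance step is Rao's minimum norm quadratic unbiased estimator [8], whose iteration is Fisher scoring for the restricted likelihood [9]. The bias it removes is of Neyman–Scott type [10]. Decreasing ridges are used in reweighted least squares for rank minimization [11]. We also use Kakwani's sign symmetry [12], and our lower bound uses Rao's covariance adjustment model [13].

**Notations.** We write $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_{\rm nuc}$ for the spectral, Frobenius and nuclear norms. Also, $\langle A,B\rangle=\operatorname{tr}(A^TB)$ and $\|\mathbf v\|_M^2=\mathbf v^TM\mathbf v$. The positive universal constants $C,c$ may change between occurrences, while numbered constants are fixed. A random vector $\boldsymbol\zeta$ is *$\Gamma$-sub-Gaussian* if $\mathbb E\exp(\mathbf a^T\boldsymbol\zeta)\le\exp(\mathbf a^T\Gamma\mathbf a/2)$ for all $\mathbf a$. Throughout, $k=n-d>0$.

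## 2 The Pooled Model

We observe

$$
\mathbf y_i=X_i\mathbf w_*+\boldsymbol\eta_i,\qquad \boldsymbol\eta_i\overset{i.i.d.}{\sim}\mathcal N(0,\Sigma_*),\qquad 1\le i\le n. \tag{2}
$$

The matrices $X_i\in\mathbb R^{m\times d}$ are fixed, and we assume only identifiability: $\sum_iX_i^TX_i\succ0$. Random designs independent of the noise are covered by conditioning.

For a working covariance $S\succ0$, let

$$
H(S)=\sum_iX_i^TS^{-1}X_i,\qquad \mathbf w(S)=H(S)^{-1}\sum_iX_i^TS^{-1}\mathbf y_i,\qquad \mathbf r_i(S)=\mathbf y_i-X_i\mathbf w(S).
$$

Uncorrected AltMin replaces $S$ by $\frac1n\sum_i\mathbf r_i\mathbf r_i^T$. The residuals are a known linear image of the noise:

$$
\mathbf r_i=\sum_jM_{ij}\boldsymbol\eta_j,\qquad M_{ij}=1_{i=j}I-X_iH(S)^{-1}X_j^TS^{-1}.
$$

For fixed $S$, an unbiased estimate of $\Sigma_*$ is therefore

$$
F(S)=\mathcal A_S^{-1}\Big(\sum_i\mathbf r_i(S)\mathbf r_i(S)^T\Big),\qquad\text{where}\quad \mathcal A_S(D)=\sum_{i,j}M_{ij}DM_{ij}^T. \tag{3}
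$$

The map $\mathcal A_S$ is invertible on symmetric matrices whenever $n>d$ (Lemma 8). Thus (3) is a linear system in $m(m+1)/2$ unknowns.

---

**Algorithm 1** Corrected AltMin for the Pooled Model

**Require:** data $(X_i,\mathbf y_i)_{i\le n}$, initial ridge $\tau_0>0$, number of iterations $T\ge1$

1. Set $S_0=\tau_0I$ and $\tau_t=2^{-t}\tau_0$.
2. For $t=0,\dots,T-1$:
   - Least squares step: compute $\mathbf w(S_t)$ and its residuals.
   - Covariance step: set $S_{t+1}=F(S_t)+\tau_{t+1}I$ if this is positive definite, and $S_{t+1}=S_t$ otherwise.
3. **Output:** $\mathbf w_T=\mathbf w(S_T)$.

---

All iterations use the same $n$ samples. We write $\Sigma_t=\Sigma_*+\tau_tI$.

**Theorem 1** (Result for Pooled Model). *Let $\Sigma_*\succeq0$, $\tau_0\ge\|\Sigma_*\|_2$ and $0<\delta\le1/4$. Define*

$$
p=\operatorname{tr}(\Sigma_*\Sigma_T^{-1})+\min(m,d)+\log(20/\delta),
$$

*and suppose that $n\ge d+C(p+\log T)$. There is an event $\mathcal E$ of probability at least $1-\delta$, invariant under a global sign change of the noise, such that:*

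*(a) On $\mathcal E$, we have $\|\Sigma_T^{-1/2}S_T\Sigma_T^{-1/2}-I\|_2\le C\sqrt{p/(n-d)}$.*

*(b) The vector $(\mathbf w_T-\mathbf w(\Sigma_T))1_{\mathcal E}$ is $\dfrac{Cp}{n-d}H(\Sigma_T)^{-1}$-sub-Gaussian.*

**Remarks**: The oracle $\mathbf w(\Sigma_T)$ is Gaussian with mean $\mathbf w_*$ and covariance at most $H(\Sigma_T)^{-1}$. So, to first order in $p/(n-d)$, Algorithm 1 is as accurate as GLS would be if the noise covariance were $\Sigma_*+\tau_TI$ and known.

The theorem allows $m$ to be arbitrarily large. Its sample size condition holds whenever

$$
n\ge C\big(d+\log(T/\delta)\big)\qquad\text{and}\qquad \tau_T\ge\frac Cn\sum_{j>cn}\lambda_j(\Sigma_*),
$$

where the eigenvalues are in decreasing order. The required ridge does not depend on the top $cn$ eigenvalues.

The central step of the proof is the following lemma. Note that it bounds a Frobenius norm.

**Lemma 2.** *Let $W=\frac1n\sum_i\boldsymbol\eta_i\boldsymbol\eta_i^T$. On the event $\mathcal E$ of Theorem 1,*

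$$
\big\|\Sigma_T^{-1/2}(S_T-W-\tau_TI)\Sigma_T^{-1/2}\big\|_F\le C\sqrt{p/(n-d)}.
$$

The results of this section are proved in Appendix B.

### 2.1 Arbitrary $X$: Matching GLS

Let $\Sigma_*\succ0$, $H_*=H(\Sigma_*)$ and $\mathbf w_{GLS}=\mathbf w(\Sigma_*)\sim\mathcal N(\mathbf w_*,H_*^{-1})$. This is the oracle denoted $\mathbf w_{MLE}$ in [1].

**Corollary 3** (Result for Pooled Model, Oracle Efficiency). *Let $\tau_0\ge\|\Sigma_*\|_2$, $T\ge\log_2(n\tau_0/\lambda_{\min}(\Sigma_*))$ and $0<\delta\le1/4$. Suppose that $n\ge d+C(m+\log(T/\delta))$, and put*

$$
\theta^2=\frac{m+\log(1/\delta)}{n-d}.
$$

*(a) The vector $(\mathbf w_T-\mathbf w_{GLS})1_{\mathcal E}$ is $C\theta^2H_*^{-1}$-sub-Gaussian.*

*(b) There is an event $\mathcal E'$ of probability at least $1-2\delta$ such that*

$$
\mathbb E\big[(\mathbf w_T-\mathbf w_*)(\mathbf w_T-\mathbf w_*)^T\,\big|\,\mathcal E'\big]\preceq(1+C\theta^2)\,H_*^{-1}.
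$$

*(c) For each fixed $M\succeq0$, with probability at least $1-3\delta$,*

$$
\|\mathbf w_T-\mathbf w_*\|_M\le(1+C\theta)\Big(\sqrt{\operatorname{tr}(MH_*^{-1})}+\sqrt{2\lambda_{\max}(MH_*^{-1})\log(1/\delta)}\Big).
$$

**Remarks**: Nothing depends on $\mathbf w_*$ or on the conditioning of the design. The ratio $\tau_0/\lambda_{\min}(\Sigma_*)$ enters the running time through a logarithm, and the sample size through an additive double logarithm. It does not enter $\theta$. Very crude choices of $\tau_0$ and $T$ therefore suffice.

### 2.2 Sub-Gaussian $X$

We now specialize to the setting of [1]. Let the $X_i$ be i.i.d. copies of $X$, independent of the noise. Suppose that, for each unit vector $\mathbf u$, the vector $(\mathbb E[X^T\mathbf u\mathbf u^TX])^{-1/2}X^T\mathbf u$ is well defined and has sub-Gaussian norm at most $\kappa$. Put

$$
\Sigma_X=\mathbb E[X^TX],\qquad \Sigma_{X*}=\Sigma_X^{-1/2}\,\mathbb E[X^T\Sigma_*^{-1}X]\,\Sigma_X^{-1/2},\qquad\lambda^*_{\min}=\lambda_{\min}(\Sigma_{X*}).
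$$

**Corollary 4** (Result for Pooled Model, Sub-Gaussian Data). *Take $\tau_0,T,\delta$ as in Corollary 3, and let $n\ge C\kappa^4(m+d+\log(T/\delta))$. With probability at least $1-4\delta$,*

$$
\mathbb E_X\|X(\mathbf w_T-\mathbf w_*)\|_2^2\le\frac Cn\Big(\operatorname{tr}(\Sigma_{X*}^{-1})+\frac{\log(1/\delta)}{\lambda^*_{\min}}\Big).
$$

Here $n$ is the total sample size, whereas (1) uses $2nT$ samples. The factor $\log n$ no longer multiplies $d$. Moreover, $d/\lambda^*_{\min}$ is replaced by $\operatorname{tr}(\Sigma_{X*}^{-1})$, which can be smaller by a factor approaching $d$.

### 2.3 Lower Bounds

The next lemma shows that no estimator improves the order of $\theta^2$ in Corollary 3(a), or the requirement $n-d\gtrsim m$, on all designs.

**Lemma 5** (Lower Bound for All Estimators). *For all $m\ge2$ and $n>d$, there are a design and a vector $\mathbf a\neq0$ such that every estimator $\widehat{\mathbf w}$ satisfies*

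$$
\sup_{\mathbf w_*,\,\Sigma_*\succ0}\ \mathbb P\Big(\big(\mathbf a^T(\widehat{\mathbf w}-\mathbf w_{GLS})\big)^2\ge\frac{c\,m}{n-d}\,\mathbf a^TH_*^{-1}\mathbf a\Big)\ge\frac12 .
$$

*If $n-d<m-1$, this holds with any finite number in place of $cm/(n-d)$. Both statements remain true if a sufficiently large upper bound $\tau_0$ on $\|\Sigma_*\|_2$ is known.*

Nor can Corollary 3 be obtained from a sharper analysis of the uncorrected iteration.

**Lemma 6** (Lower Bound for AltMin and MLE). *In the illustrative example, with probability tending to one as $d\to\infty$, every fixed point $\mathbf w$ of uncorrected AltMin satisfies $\|\mathbf w-\mathbf w_{GLS}\|_2^2\ge cd$. This includes every maximizer of the joint likelihood.*

**Remarks**: In this example $\operatorname{tr}(H_*^{-1})=2d/3$, so Corollary 3(a) gives $\|\mathbf w_T-\mathbf w_{GLS}\|_2^2=O(1)$ at any fixed confidence level. Our optimality claims are up to constants and in the worst case over designs. We make no optimality claim for the ridge level needed when $m>n$.

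## 3 Seemingly Unrelated Regression

In the seemingly unrelated regression (SUR) model, response $j$ has its own coefficients: $y_{ij}=\mathbf x_{ij}^T\mathbf w_*^j+\eta_{ij}$, with $\mathbf w_*^j\in\mathbb R^{d_j}$. As in [1], this is model (2) with block-diagonal $X_i$ and $d=\sum_jd_j$. Taking diagonal blocks in Corollary 3(b) gives a guarantee for each equation separately, whereas [1, Theorem 7] bounds a sum over equations.

**Corollary 7** (Result for SUR Model). *Suppose that each equation has a design of full column rank and that the conditions of Corollary 3 hold. Then, for every $j$,*

$$
\mathbb E\big[(\mathbf w_T^j-\mathbf w_*^j)(\mathbf w_T^j-\mathbf w_*^j)^T\,\big|\,\mathcal E'\big]\preceq\Big(1+C\,\frac{m+\log(1/\delta)}{n-\sum_ld_l}\Big)\operatorname{Cov}(\mathbf w_{GLS}^j).
$$

## A Technical Lemmas

We use the following published facts.

- **(F1)** [14, 15] Let $O$ be Haar distributed on $SO(n)$, $n\ge3$. Let $f$ be locally Lipschitz in the Frobenius metric, with local Lipschitz constant $|\nabla f|$. For $q\ge2$, $\|f(O)-\mathbb Ef(O)\|_{L_q}\le C\sqrt{q/n}\,\big\||\nabla f|(O)\big\|_{L_q}$.
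- **(F2)** [16] Let $\widehat\Gamma$ be the second moment matrix of $n$ samples from $\mathcal N(0,\Gamma)$, where $\|\Gamma\|_2\le1$ and $\max(1,\operatorname{tr}\Gamma)\le p\le n$. Then $\|\widehat\Gamma-\Gamma\|_2\le C\sqrt{p/n}$ with probability at least $1-e^{-p}$.
- **(F3)** [17] For a standard Gaussian vector $G$ and a measurable set $\mathcal B$, $\mathbb E\exp(\operatorname{dist}(G,\mathcal B)^2/4)\le1/\mathbb P(G\in\mathcal B)$.
- **(F4)** [18] If $\boldsymbol\zeta$ is $\Gamma$-sub-Gaussian and $M\succeq0$, then $\|\boldsymbol\zeta\|_M\le\sqrt{\operatorname{tr}(M\Gamma)}+\sqrt{2s\lambda_{\max}(M\Gamma)}$ with probability at least $1-e^{-s}$.

### A.1 Geometry of the Covariance Step

Let $Z\in\mathbb R^{n\times m}$ have rows $\boldsymbol\eta_i^T$, and let $\mathcal X\mathbf w$ have rows $(X_i\mathbf w)^T$. The range $L$ of $\mathcal X$ is a $d$-dimensional subspace of $\mathbb R^{n\times m}$. Let $\Pi$ and $P$ be the orthogonal projections onto $L$ and $L^\perp$. We write $\operatorname{Tr}$, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_{\rm HS}$ for the trace and norms of operators on $\mathbb R^{n\times m}$.

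For a symmetric $m\times m$ matrix $D$, let $[D]$ be the operator $A\mapsto AD$, and set

$$
B_D=P[D]P.
$$

For $S\succ0$, let $Q_S$ be the inverse of $B_S$ on $L^\perp$, extended by zero on $L$.

The residual matrix $R$ of $\mathbf w(S)$ satisfies $R-Z\in L$. The normal equations say that $V=RS^{-1}$ lies in $L^\perp$. Hence

$$
B_SV=PZ,\qquad V=Q_SZ. \tag{4}
$$

Computing $\mathbb E\langle V,VD\rangle$ in two ways, under noise covariance $D'$, gives

$$
\langle D,D'\rangle_S:=\operatorname{tr}\big(S^{-1}DS^{-1}\mathcal A_S(D')\big)=\operatorname{Tr}(Q_SB_DQ_SB_{D'}).
$$

By linearity this holds for all symmetric $D'$. So $F=F(S,Z)$ from (3) is characterized by

$$
\langle D,F\rangle_S=\langle V,B_DV\rangle\quad\text{for all symmetric }D. \tag{5}
$$

Write $|D|_S^2=\langle D,D\rangle_S$, and abbreviate $|D|=|D|_I=\|B_D\|_{\rm HS}$.

These objects are equivariant. For invertible $J$, replace $(\mathbf y_i,X_i)$ by $(J^T\mathbf y_i,J^TX_i)$, and replace $S,D,D'$ by $J^TSJ,J^TDJ,J^TD'J$. Then $\mathbf w(S)$, $H(S)$ and $\langle D,D'\rangle_S$ are unchanged, while $(Z,V,F)$ becomes $(ZJ,VJ^{-T},J^TFJ)$. *Whitening by $S$* means choosing $J$ with $J^TSJ=I$. Two such choices differ by an orthogonal factor, which affects none of the norms below.

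**Lemma 8.** *For every $S\succ0$ and symmetric $D$,*

$$
\sqrt k\,\|S^{-1/2}DS^{-1/2}\|_F\le|D|_S\le\sqrt n\,\|S^{-1/2}DS^{-1/2}\|_F .
$$

*Moreover, if $0\prec S'\preceq bS$, then $|D|_S\le b|D|_{S'}$.*

*Proof.* Whiten so that $S=I$. The upper bound follows from $\|[D]\|_{\rm HS}=\sqrt n\|D\|_F$.

For the lower bound, let $D=\sum_j\mu_j\mathbf u_j\mathbf u_j^T$ be an eigendecomposition. The space $\{A\mathbf u_j:A\in L\}\subset\mathbb R^n$ has dimension at most $d$. For each nonzero $\mathbf x$ orthogonal to it, $\mathbf x\mathbf u_j^T$ lies in $L^\perp$ and is an eigenvector of $B_D$ with eigenvalue $\mu_j$. These eigenvectors are orthogonal for different $j$. Hence $\|B_D\|_{\rm HS}^2\ge k\sum_j\mu_j^2$.

Finally, $S'\preceq bS$ gives $Q_S\preceq bQ_{S'}$. Apply this to each of the two factors $Q_S$ in $\operatorname{Tr}(Q_SB_DQ_SB_D)$. $\square$

We will often use the consequence $\|B_D\|_{\rm op}\le\|D\|_F\le|D|/\sqrt k$.

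### A.2 Concentration Given the Sample Covariance

For $Z\in\mathbb R^{n\times m}$ and $W=Z^TZ/n$, define

$$
\xi(D)=\langle Z,B_DZ\rangle-\operatorname{Tr}(B_DB_W),\qquad
\mathcal M(D,D')=\langle B_DZ,B_{D'}Z\rangle-\operatorname{Tr}(B_DB_{D'}B_W).
$$

Let $\|\xi\|$ and $\|\mathcal M\|$ be the norms of this linear form and this symmetric bilinear form with respect to $|\cdot|$. By (5),

$$
|F(I,Z)-W|=\|\xi\|. \tag{6}
$$

**Lemma 9.** *Let $Z=OZ_0$, where $O$ is Haar distributed on $SO(n)$ and $Z_0$ is fixed with $W=Z_0^TZ_0/n\preceq2I$. Suppose that*

$$
\max\{2,\ \tfrac14\operatorname{tr}W,\ \min(m,d)\}\le q\le k/4 .
$$

*(i) For fixed $A\in\mathbb R^{n\times m}$, both $\mathbb E\|A^TZ\|_F^2$ and $\mathbb E\|A^T(PZ)\|_F^2$ are at most $12q\|A\|_F^2$.*

*(ii) With probability at least $1-4e^{-q}$, we have $\|\xi\|\le C_1\sqrt q$ and $\|\mathcal M\|\le C_1(q/k)^{1/4}$.*

*Proof.* Since $\mathbb E[O_{ij}O_{i'j'}]=1_{i=i'}1_{j=j'}/n$, the second moment operator of $Z$ is $[W]$, which has norm at most 2. In particular, $\xi$ and $\mathcal M$ are centered.

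For (i), take $\|A\|_F=1$. Then $\mathbb E\|A^TZ\|_F^2=\operatorname{tr}W\le4q$. The map $U\mapsto A^TU$ has operator norm at most 1 and squared Hilbert–Schmidt norm $m$, and $\Pi$ has rank $d$. Hence $\mathbb E\|A^T(\Pi Z)\|_F^2\le2\min(m,d)\le2q$. Part (i) follows from $PZ=Z-\Pi Z$.

We prove (ii) in six steps. Put $\vartheta=\sqrt{q/k}$. In all derivatives, $W$ is held fixed.

*Step 1: tools.* Since $\|Z_0\|_2\le\sqrt{2n}$, (F1) gives

$$
\|f(Z)-\mathbb Ef(Z)\|_{L_s}\le C\sqrt s\,\big\||\nabla f|(Z)\big\|_{L_s},\qquad s\ge2. \tag{7}
$$

For example, $\|\Pi Z\|_F$ has $L_q$ norm at most $C\sqrt{d+q}\le C\sqrt n$.

Let $Z'$ be an independent copy of $Z$. For any operator $N$, (F1) with exponent 2 gives

$$
\operatorname{Var}\langle Z,NZ\rangle\le\frac Cn\mathbb E\|((N+N^*)Z)Z_0^T\|_F^2=C\,\mathbb E\langle Z',(N+N^*)Z\rangle^2\le4C\,\mathbb E\langle Z',NZ\rangle^2 .
$$

Suppose $N_D$ is linear in $D$, and $D$ ranges over a subspace. Summing over an orthonormal basis of that subspace yields

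$$
\mathbb E\sup_{|D|\le1}\big(\langle Z,N_DZ\rangle-\mathbb E\langle Z,N_DZ\rangle\big)^2\le C\,\mathbb E\sup_{|D|\le1}\langle Z',N_DZ\rangle^2. \tag{8}
$$

Finally, for a random seminorm $f$ on an $r$-dimensional Euclidean space, a $1/2$-net gives

$$
\Big\|\sup_{\|x\|\le1}f(x)\Big\|_{L_s}\le2\cdot5^{r/s}\sup_{\|x\|\le1}\|f(x)\|_{L_s}. \tag{9}
$$

*Step 2: few directions have high leverage.* Let $A_1,\dots,A_d$ be an orthonormal basis of $L$, and let $\Lambda=\sum_lA_l^TA_l$. Then $\operatorname{tr}\Lambda=d<n$, and

$$
|D|^2=\|[D]\|_{\rm HS}^2-2\|[D]\Pi\|_{\rm HS}^2+\|\Pi[D]\Pi\|_{\rm HS}^2\ge n\|D\|_F^2-2\operatorname{tr}(\Lambda D^2).
$$

Let $\mathcal D_0$ be the space of symmetric matrices that annihilate every eigenvector of $\Lambda$ with eigenvalue above $n/4$. Let $\mathcal D_1$ be its orthogonal complement for $\langle\cdot,\cdot\rangle_I$.

At most three eigenvalues exceed $n/4$, so $\dim\mathcal D_1\le3m$. If $m>q$, then $d\le q\le n/4$, and none does. In all cases,

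$$
\dim\mathcal D_1\le3q,\qquad \|D\|_F\le\sqrt{2/n}\,|D|\quad\text{for }D\in\mathcal D_0. \tag{10}
$$

Let $\gamma=\sup_{|D|\le1}\|B_DZ\|_F$. For a fixed $D$ with $|D|\le1$, the function $\|B_DZ\|_F$ has mean at most $\sqrt2$ and is $k^{-1/2}$-Lipschitz. By (7) and (9), its supremum over the unit ball of $\mathcal D_1$ has $L_q$ norm at most $C$. On the unit ball of $\mathcal D_0$, it is at most $\sqrt{2/n}\,(\|Z\|_2+\|\Pi Z\|_F)$. Therefore $\|\gamma\|_{L_q}\le C$.

*Step 3: the form $\xi$.* Since $\mathbb E\langle Z',B_DZ\rangle^2\le4|D|^2$, (8) and (10) show that the restriction of $\xi$ to $\mathcal D_1$ has expected squared norm at most $Cq$.

For $\mathcal D_0$, use $[D]=B_D+\Pi[D]P+[D]\Pi$ to write

$$
\langle Z,B_DZ\rangle=n\operatorname{tr}(WD)-\langle\Pi Z,(PZ+Z)D\rangle .
$$

The first term is not random. By (8), (10) and part (i), the restriction of $\xi$ to $\mathcal D_0$ has expected squared norm at most

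$$
\frac Cn\mathbb E\|(\Pi Z')^T(PZ+Z)\|_F^2\le\frac{Cq}n\mathbb E\|\Pi Z'\|_F^2\le\frac{Cqd}n\le Cq .
$$

The local Lipschitz constant of $\|\xi\|$ is at most $2\gamma$. So (7) shows that $\|\xi\|$ has $L_q$ norm at most $C\sqrt q$.

*Step 4: the form $\mathcal M$ on small sets.* Define the seminorm $\phi(D)=\sup_{|D'|\le1}\mathcal M(D,D')$. For fixed $D$, (8), Lemma 8 and part (i) give

$$
\mathbb E\phi(D)^2\le\frac Ck\mathbb E\|(B_DZ')^T(PZ)\|_F^2\le C\vartheta^2|D|^2 .
$$

As a function of $Z$, $\phi(D)$ has local Lipschitz constant at most $2\gamma|D|/\sqrt k$. Thus $\|\phi(D)\|_{L_q}\le C\vartheta|D|$. By (9),

$$
\phi_1:=\sup_{D\in\mathcal D_1,\,|D|\le1}\phi(D)\qquad\text{satisfies}\qquad\|\phi_1\|_{L_q}\le C\vartheta .
$$

Next let $\phi_2=n^{-1/2}\sup_{\|\mathbf u\|_2=1}\phi(\mathbf u\mathbf u^T)$, so that $\phi(D)\le\sqrt n\,\phi_2\|D\|_{\rm nuc}$. Unit vectors satisfy $\|\mathbf u\mathbf u^T-\mathbf v\mathbf v^T\|_{\rm nuc}\le2\|\mathbf u-\mathbf v\|_2$. The supremum is therefore at most twice the maximum over a $1/4$-net of size at most $9^m$. Since $|\mathbf u\mathbf u^T|\le\sqrt n$, we get $\|\phi_2\|_{L_q}\le C\vartheta$ whenever $m\le q$.

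*Step 5: the form $\mathcal M$ on matrices with small eigenvalues.* For $0<\beta\le\sqrt2$, let

$$
\mathcal F=\{D=D^T:\|D\|_F\le\sqrt{2/n},\ \|D\|_2\le\beta/\sqrt n\},\qquad\omega=\sup_{D\in\mathcal F}\|B_DZ-ZD\|_F .
$$

We have $ZD-B_DZ=\Pi(ZD)+P((\Pi Z)D)$. The second term has norm at most $\beta\|\Pi Z\|_F/\sqrt n$.

For the first term, consider the seminorm $f(A)=\sup_{D\in\mathcal F}\langle A,ZD\rangle$ on $L$. For a unit $A$, its mean is at most $C\sqrt{q/n}$ by (i), and it is $\beta/\sqrt n$-Lipschitz in $Z$. Apply (7) and (9) with $s=d+q$. Combining the two terms gives

$$
\|\omega\|_{L_q}\le C\Big(\vartheta+\beta\sqrt{(d+q)/n}\Big). \tag{11}
$$

For $D\in\mathcal F$, the quantity $\|ZD\|_F^2=n\operatorname{tr}(WD^2)\le4$ is not random. It differs from $\|B_DZ\|_F^2$ by at most $\omega(4+\omega)$. Hence

$$
\sup_{D\in\mathcal F}|\mathcal M(D,D)|\le\omega(4+\omega)+\mathbb E[\omega(4+\omega)]. \tag{12}
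$$

*Step 6: combining the bounds.* By Markov's inequality, each of $\|\xi\|,\phi_1,\phi_2,\omega$ is at most $e$ times its $L_q$ norm, except on an event of total probability $4e^{-q}$. This gives the bound on $\|\xi\|$. Now let $|D|\le1$.

If $m>q$, choose $\beta=\sqrt2$. Then $d\le q$ and $\mathcal D_1=\{0\}$, so $D\in\mathcal F$. By (11) and (12), $|\mathcal M(D,D)|\le C\vartheta$.

If $m\le q$, choose $\beta=\sqrt\vartheta$. Write $D=D_0+D_1$ with $D_i\in\mathcal D_i$. Split $D_0=D_2+D_3$ spectrally, where $D_2$ carries the eigenvalues of magnitude above $\beta/\sqrt n$. By (10),

$$
\|D_2\|_{\rm nuc}\le\frac2{\beta\sqrt n},\qquad D_3\in\mathcal F,\qquad|D_3|\le\sqrt2 .
$$

Since $\mathcal M(D,D)=\mathcal M(D_1+D_2,\,D+D_3)+\mathcal M(D_3,D_3)$,

$$
|\mathcal M(D,D)|\le(1+\sqrt2)(\phi_1+2\phi_2/\beta)+C(\vartheta+\beta)\le C\sqrt\vartheta .
$$

As $\mathcal M$ is symmetric, this bounds $\|\mathcal M\|$. $\square$

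### A.3 A Deterministic Contraction

**Lemma 10.** *Let $0<\epsilon\le1/4$. Fix $Z$ with $W\preceq2I$, $\|\xi\|\le\epsilon\sqrt k$ and $\|\mathcal M\|\le\epsilon$. Define*

$$
\mathcal U=\{(S,Z'):|S-I|\le\epsilon\sqrt k,\ \|Z'-Z\|_F\le\epsilon\sqrt k\}.
$$

*For $(S,Z')\in\mathcal U$, $V=Q_SZ'$ and all symmetric $D$,*

$$
\|V-PZ\|_F\le C\big(|S-I|+\|Z'-Z\|_F\big),\qquad\|B_DV\|_F\le C|D|. \tag{13}
$$

*Moreover, there is a universal $C_2\ge1$ such that any two points of $\mathcal U$ satisfy*

$$
|F(S,Z')-F(S',Z'')|\le C_2\big(\epsilon|S-S'|+\|Z'-Z''\|_F\big). \tag{14}
$$

*Proof.* Write $Q=Q_S$. By Lemma 8, $\|S-I\|_2\le\epsilon$, so $\|Q-P\|_{\rm op}\le2\epsilon$. The bound on $\mathcal M$ gives $\|B_DZ\|_F^2\le3|D|^2$. The first part of (13) now follows from

$$
V-PZ=Q(Z'-Z)-QB_{S-I}Z .
$$

Since $\|B_D\|_{\rm op}\le|D|/\sqrt k$, we deduce

$$
\|B_DV-B_DZ\|_F\le C\epsilon|D|, \tag{15}
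$$

which gives the second part of (13).

Differentiate (5) in a direction $(\dot S,\dot Z)$. Using $\dot Q=-QB_{\dot S}Q$, we obtain

$$
\tfrac12\langle D,\dot F\rangle_S=\operatorname{Tr}(B_DQB_{\dot S}\,QB_FQ)-\langle B_DV,QB_{\dot S}V\rangle+\langle B_DV,Q\dot Z\rangle .
$$

We bound the three terms in turn.

- The first differs from $\operatorname{Tr}(B_DB_{\dot S}B_W)$ by at most $C(\epsilon+\|F-W\|_2)|D||\dot S|$, because $\|QB_FQ-B_W\|_{\rm op}\le C(\epsilon+\|F-W\|_2)$.
- By (15), $\langle B_DV,QB_{\dot S}V\rangle$ differs from $\langle B_DZ,B_{\dot S}Z\rangle$ by at most $C\epsilon|D||\dot S|$.
- The third has magnitude at most $C|D|\|\dot Z\|_F$.

The two leading parts combine to $-\mathcal M(D,\dot S)$. Take $D=\dot F$, and use $|\dot F|_S\ge\frac45|\dot F|$ from Lemma 8. This gives

$$
|\dot F|\le C\big(\epsilon+|F-W|/\sqrt k\big)|\dot S|+C\|\dot Z\|_F. \tag{16}
$$

At $(I,Z)$ we have $|F-W|\le\epsilon\sqrt k$ by (6). Grönwall's inequality, applied to (16) along the segment from $(I,Z)$ to any point of $\mathcal U$, gives $|F-W|\le C\epsilon\sqrt k$ throughout $\mathcal U$. Substituting this into (16) and integrating along a segment in the convex set $\mathcal U$ proves (14). $\square$

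## B Proofs of Claims from Section 2

*Proof of Theorem 1 and Lemma 2.* Fix $\epsilon=1/(4C_2)$, and then a sufficiently small universal $c_0>0$. By the sample size condition, we may assume $p+\log T\le c_0k$. Write $Z=G\Sigma_*^{1/2}$ with $G$ standard Gaussian. Define

$$
\bar S_0=\tau_0I,\qquad\bar S_t=W+\tau_tI\quad(t\ge1),\qquad q_t=\min(p+T-t,\ c_0k).
$$

Note that $\bar S_t\preceq2\bar S_{t+1}$, $q_T=p$ and $q_t\le\frac54q_{t+1}$.

*Step 1: the event.* Let $\mathcal E_0$ be the event that

$$
\|\Sigma_T^{-1/2}(W-\Sigma_*)\Sigma_T^{-1/2}\|_2\le C\sqrt{p/n}\le\tfrac12,\qquad\operatorname{tr}(W\Sigma_T^{-1})\le2p. \tag{17}
$$

By (F2) and Gaussian concentration of $\|Z\Sigma_T^{-1/2}\|_F$, we have $\mathbb P(\mathcal E_0)\ge1-2e^{-p}$. Since $\Sigma_t\succeq\Sigma_T$ and $\tau_0\ge\|\Sigma_*\|_2$, the following hold on $\mathcal E_0$ for $0\le t\le T$:

$$
\tfrac12\Sigma_t\preceq\bar S_t\preceq\tfrac32\Sigma_t,\qquad W\preceq2\bar S_t,\qquad\operatorname{tr}(W\bar S_t^{-1})\le4p. \tag{18}
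$$

Let $\xi_t,\mathcal M_t$ be the forms of Section A.2 after whitening by $\bar S_t$. Let $\mathcal E$ be the part of $\mathcal E_0$ on which

$$
\|\xi_t\|\le C_1\sqrt{q_t}\quad\text{and}\quad\|\mathcal M_t\|\le\epsilon\qquad\text{for all }0\le t\le T .
$$

This event is invariant under $G\mapsto-G$.

Replacing $Z$ by $OZ$, for an independent Haar matrix $O$, changes neither the law of $Z$ nor the matrices $W,\bar S_t$. So we may apply Lemma 9 conditionally, treating each whitening as fixed. For small $c_0$, this gives

$$
\mathbb P(\mathcal E^c)\le2e^{-p}+4\sum_{t=0}^Te^{-q_t}\le9e^{-p}+8Te^{-c_0k}\le17e^{-p}\le\delta .
$$

On $\mathcal E$, Lemma 10 applies after whitening by any $\bar S_t$.

*Step 2: the iterates track $\bar S_t$.* We claim that, on $\mathcal E$,

$$
|S_t-\bar S_t|_{\bar S_t}\le8C_1\sqrt{q_t}\le\epsilon\sqrt k. \tag{19}
$$

This is trivial for $t=0$. If it holds at $t$, then Lemma 8, (6) and (14) give

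$$
|F(S_t,Z)-W|_{\bar S_{t+1}}\le2|F(S_t,Z)-W|_{\bar S_t}\le2C_1\sqrt{q_t}+\tfrac12|S_t-\bar S_t|_{\bar S_t}\le8C_1\sqrt{q_{t+1}} .
$$

By Lemma 8, $F(S_t,Z)+\tau_{t+1}I$ lies between $\frac34\bar S_{t+1}$ and $\frac54\bar S_{t+1}$. The algorithm therefore accepts it, and (19) holds at $t+1$.

At $t=T$, (18), (19) and Lemma 8 prove Lemma 2. Adding (17) proves part (a).

*Step 3: the iterates are Lipschitz on $\mathcal E$.* Take $G,G'\in\mathcal E$ and put $h=\|G-G'\|_F$. Primes now refer to the run on $G'$. We claim that

$$
|S_T-S_T'|_{\bar S_T}\le Ch. \tag{20}
$$

Whiten both runs by $\bar S_t$. By (18), we then have $\|Z-Z'\|_F\le\sqrt2h$ and $\|Z\|_2,\|Z'\|_2\le C\sqrt n$. Hence $\|W-W'\|_F\le Ch/\sqrt n$, and so $|W-W'|_{\bar S_t}\le Ch$. Since $\bar S_t'\preceq3\bar S_t$, Lemma 8 and (19) for $G'$ give

$$
|S_t'-\bar S_t|_{\bar S_t}\le C\sqrt{c_0k}+Ch. \tag{21}
$$

If $h\ge\sqrt{c_0k}$, then (19) and (21) already imply (20).

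Otherwise, for small $c_0$, both $(S_t,Z)$ and $(S_t',Z')$ lie in the set $\mathcal U$ of Lemma 10 after whitening by $\bar S_t$. Thus

$$
|S_{t+1}-S_{t+1}'|_{\bar S_{t+1}}\le\tfrac12|S_t-S_t'|_{\bar S_t}+Ch .
$$

Since $S_0=S_0'$, (20) follows.

*Step 4: linear functionals.* From now on, whiten by the deterministic matrix $\Sigma_T$. Put $\vartheta=\sqrt{p/k}$, $K=S_T-I$ and $V=Q_{S_T}Z$. On $\mathcal E$ we have $\frac12I\preceq\bar S_T\preceq\frac32I$. By part (a), (20) and Lemma 8,

$$
\|K\|_2\le C\vartheta,\qquad\|K-K'\|_F\le Ch/\sqrt k. \tag{22}
$$

The residual matrices of $\mathbf w_T$ and $\mathbf w(I)$ are $VS_T$ and $PZ=P(VS_T)$. Since $\Pi V=0$,

$$
\mathcal X(\mathbf w(I)-\mathbf w_T)=\Pi(VS_T)=\Pi(VK).
$$

Fix $\mathbf a$ with $\mathbf a^TH(I)^{-1}\mathbf a=1$. Then $A=\mathcal XH(I)^{-1}\mathbf a$ is a deterministic element of $L$ with $\|A\|_F=1$, and

$$
g(G):=\mathbf a^T(\mathbf w(I)-\mathbf w_T)=\langle A,VK\rangle .
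$$

The matrix $K$ is even in $G$ and $V$ is odd. Hence $g$ is odd.

We need two bounds on $V$. First, (4) gives, in any coordinates,

$$
V-V'=Q_{S_T'}\big(Z-Z'+B_{S_T'-S_T}V\big).
$$

Apply this after a further whitening by $\bar S_T$, which changes Frobenius norms by bounded factors. In those coordinates $S'_T\succeq cI$. So (13) and (20) yield

$$
\|V-V'\|_F\le Ch. \tag{23}
$$

Second, denote this further whitening by tildes, so that $\widetilde V=V\bar S_T^{1/2}$. On $\mathcal E$, (13) and (19) give

$$
\|A^TV\|_F\le\sqrt2\,\|A^T\widetilde V\|_F\le\sqrt2\,\|A^T(\widetilde P\widetilde Z)\|_F+C\sqrt p .
$$

Lemma 9(i), applied conditionally as in Step 1, gives $\mathbb E[\|A^T(\widetilde P\widetilde Z)\|_F^21_{\mathcal E_0}]\le12p$. Since $\mathbb P(\mathcal E)\ge3/4$, Markov's inequality provides a universal $C_3$ such that the symmetric set $\{G\in\mathcal E:\|A^TV\|_F\le C_3\sqrt p\}$ has probability at least $1/2$. Let $\mathcal B$ be the part of this set where $g\le0$. As $g$ is odd, $\mathbb P(\mathcal B)\ge1/4$.

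For $G\in\mathcal B$ and any $G'\in\mathcal E$, (22) and (23) give

$$
|g(G)-g(G')|\le\|V-V'\|_F\|K'\|_2+\|A^TV\|_F\|K-K'\|_F\le C\vartheta h .
$$

Thus $g(G')\le C\vartheta\operatorname{dist}(G',\mathcal B)$ on $\mathcal E$. By (F3) and symmetry,

$$
\mathbb P\big(|g|1_{\mathcal E}>C\vartheta s\big)\le8e^{-s^2/4}\qquad\text{for all }s>0 .
$$

A symmetric variable with this tail is $C\vartheta^2$-sub-Gaussian. The event $\mathcal E$ does not depend on $\mathbf a$, so part (b) follows. $\square$

*Proof of Corollary 3.* Here $p/k\le C\theta^2$, and Theorem 1 applies. The choice of $T$ gives $\Sigma_*\preceq\Sigma_T\preceq(1+1/n)\Sigma_*$. Hence

$$
\operatorname{Cov}(\mathbf w(\Sigma_T))\preceq H(\Sigma_T)^{-1}\preceq(1+1/n)H_*^{-1}.
$$

Let $R_*$ be the GLS residual matrix, which is independent of $\mathbf w_{GLS}$. Adding $X_i\mathbf v$ to every $\mathbf y_i$ adds $\mathbf v$ to each of our estimators. So $\boldsymbol\Delta=\mathbf w_T-\mathbf w_{GLS}$ and $\boldsymbol\Delta_0=\mathbf w(\Sigma_T)-\mathbf w_{GLS}$ are functions of $R_*$.

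(a) The vector $\boldsymbol\Delta_0$ is centered Gaussian with covariance $\operatorname{Cov}(\mathbf w(\Sigma_T))-H_*^{-1}\preceq H_*^{-1}/n$. By the symmetry of $\mathcal E$,

$$
\mathbb E\exp(\mathbf a^T\boldsymbol\Delta_01_{\mathcal E})=\mathbb E\cosh(\mathbf a^T\boldsymbol\Delta_01_{\mathcal E})\le\mathbb E\cosh(\mathbf a^T\boldsymbol\Delta_0).
$$

So $\boldsymbol\Delta_01_{\mathcal E}$ is $H_*^{-1}/n$-sub-Gaussian. Combine this with Theorem 1(b) using the Cauchy–Schwarz inequality.

(b) Let $\mathcal E'=\{\mathbb P(\mathcal E\mid R_*)\ge1/2\}$. By Markov's inequality, $\mathbb P(\mathcal E')\ge1-2\delta\ge1/2$. By (a),

$$
\mathbb E[\boldsymbol\Delta\boldsymbol\Delta^T1_{\mathcal E'}]\preceq2\,\mathbb E[\boldsymbol\Delta\boldsymbol\Delta^T1_{\mathcal E}]\preceq C\theta^2H_*^{-1}.
$$

The pair $(\boldsymbol\Delta,1_{\mathcal E'})$ is independent of the centered vector $\mathbf w_{GLS}-\mathbf w_*$. The conditional mean squared error matrix therefore equals $H_*^{-1}+\mathbb E[\boldsymbol\Delta\boldsymbol\Delta^T\mid\mathcal E']$.

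(c) Apply (F4) to $\mathbf w_{GLS}-\mathbf w_*$ and to $\boldsymbol\Delta1_{\mathcal E}$, and use the triangle inequality on $\mathcal E$. $\square$

*Proof of Corollary 4.* We use [19, Theorem 5.39]: if $n\ge C\kappa^4d$, then $n$ i.i.d. isotropic vectors in $\mathbb R^d$ with sub-Gaussian norm at most $\kappa$ have second moment matrix at least $I/2$, except with probability $2e^{-cn/\kappa^4}$.

Apply this to the normalized vectors $X_i^T\mathbf u_j$, for each of the $m$ eigenvectors $\mathbf u_j$ of $\Sigma_*$. Undo the normalization and sum with weights $1/\lambda_j(\Sigma_*)$. With probability at least $1-\delta$, this gives $H_*\succeq\frac n2\mathbb E[X^T\Sigma_*^{-1}X]$. Equivalently, $\Sigma_X^{1/2}H_*^{-1}\Sigma_X^{1/2}\preceq\frac2n\Sigma_{X*}^{-1}$.

Isotropy forces $\kappa\ge c$, so the sample size condition of Corollary 3 holds. Its part (c), with $M=\Sigma_X$, completes the proof. $\square$

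*Proof of Lemma 5.* Take $X_i=\mathbf e_1\mathbf e_i^T$ for $i\le d$, and $X_i=0$ for $i>d$. Let $\boldsymbol\eta_i=(\mathbf b^T\mathbf z_i+\varepsilon_i,\ \mathbf z_i)$, where $\mathbf z_i\sim\mathcal N(0,I_{m-1})$ and $\varepsilon_i\sim\mathcal N(0,1)$ are independent. Then the $\mathbf z_i$ are observed, $H_*=I$, and

$$
(\mathbf w_{GLS})_1=y_{11}-\mathbf b^T\mathbf z_1 .
$$

Take $\mathbf a=\mathbf e_1$, and give $\mathbf w_*$ and $\mathbf b$ independent $\mathcal N(0,vI)$ priors. The posterior of $\mathbf b$ is Gaussian with precision

$$
\sum_{i>d}\mathbf z_i\mathbf z_i^T+\frac1{1+v}\sum_{i\le d}\mathbf z_i\mathbf z_i^T+\frac1vI .
$$

So $(\mathbf w_{GLS})_1$ has a Gaussian posterior, whose variance $\sigma_v^2$ increases to a limit $\sigma^2$ as $v\to\infty$. By the Cauchy–Schwarz inequality,

$$
\sigma^2\ge\frac{\|\mathbf z_1\|_2^4}{\sum_{i>d}(\mathbf z_i^T\mathbf z_1)^2}.
$$

The right side is a ratio of independent $\chi^2_{m-1}$ and $\chi_k^2$ variables. Hence $\sigma^2\ge c'm/k$ with probability at least $0.8$, for a universal $c'>0$. If $k<m-1$, then $\mathbf z_1$ almost surely lies outside the span of $(\mathbf z_i)_{i>d}$, and $\sigma^2=\infty$.

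An interval of half-length $s$ has posterior probability at most $s/\sigma_v$. Take $s^2=c'm/(16k)$, or any finite $s$ if $k<m-1$. For large $v$, every estimator then misses $(\mathbf w_{GLS})_1$ by at least $s$ with prior-averaged probability above $0.55$. This proves the first two statements.

For the last statement, choose $\tau_0$ so that $\|\Sigma_*\|_2\le\tau_0$ has prior probability above $0.95$. $\square$

*Proof of Lemma 6.* The design is $X_i=\mathbf e_1\mathbf e_i^T$ and $X_{d+i}=\mathbf e_2\mathbf e_i^T$ for $i\le d$. Therefore

$$
(\mathbf w(S)-\mathbf w_*)_i=\frac{\mathbf e_1^TS^{-1}\boldsymbol\eta_i+\mathbf e_2^TS^{-1}\boldsymbol\eta_{d+i}}{\operatorname{tr}S^{-1}}. \tag{24}
$$

By the law of large numbers, the following limits hold in probability. First, $\|Z\|_F^2/d\to6$. Second, the sample covariance of the GLS residuals tends to $S^\circ=\mathrm{diag}(2/3,5/3)$. Third,

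$$
\frac1d\|\mathbf w(S^\circ)-\mathbf w_{GLS}\|_2^2\to3\Big(\frac57-\frac23\Big)^2=\frac1{147}.
$$

Let $b>0$ be a small constant. Since $\|\mathcal X\mathbf v\|_F^2=2\|\mathbf v\|_2^2$, all $\mathbf w$ with $\|\mathbf w-\mathbf w_{GLS}\|_2\le b\sqrt d$ have residual covariance within $Cb+o_P(1)$ of $S^\circ$, uniformly. By (24), the uncorrected update of any such $\mathbf w$ is within $(Cb+o_P(1))\sqrt d$ of $\mathbf w(S^\circ)$.

If $(C+1)b<147^{-1/2}$, then with probability tending to one no such $\mathbf w$ is a fixed point. Finally, a maximizer of the joint likelihood is optimal in each of its two blocks, and so is a fixed point. $\square$
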